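# Limits of Information Criteria for Grouping Quantile Association Curves across Many Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Responses that share a quantile association curve on a conditional percentile scale can be grouped by minimizing a penalized spline loss over partitions. Wang, Ma and Wei (2026) prove consistency for a fixed number $K$ of responses and leave large collections open. We determine what the choice of penalty can achieve as $K$ grows. We consider $r$-smooth curves, at most $M\ge3$ groups, arbitrary dependence among responses, $K$ at most polynomial in the sample size $n$, and a spline dimension diverging more slowly than $\sqrt n$. In the worst case, exact recovery requires a squared curve separation of order $\min\{1,Dn^{-2r/(2r+1)}\}$, once $D$ exceeds a constant. The factor $D$ is $K$ for penalties on the group number, $\log K$ for nonrandom penalties that add across groups, and $\min(M,\log K)$ for arbitrary nonrandom penalties. It is still $\log M$ when the true group sizes are supplied. In each case, a constant multiple of $Dn^{-2r/(2r+1)}$ suffices. Pairwise comparisons need only $D=1$, so these losses come from the global criterion itself. For squared loss and clusters of radius one in dimension much larger than $\log K$, the sharp separation threshold is $\sqrt{2\log_2K}$, attained by an entropy penalty.

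## 1 Introduction

Biobanks record hundreds or thousands of traits on the same participants. Traits whose associations with a predictor follow the same curve over age can be summarized and estimated together, provided that the groups can be identified.

Wang, Ma and Wei (2026) study this problem on a conditional percentile scale. They fit one B-spline quantile curve to each candidate group, add the minimized losses, and select the partition by an information criterion. A dynamic program finds the exact minimizer, which is consistent for a fixed number $K$ of responses. They identify the cost of this search as the obstacle to large phenotype collections.

There is also a statistical obstacle. A penalty must exceed the gain from splitting a true group, yet stay below the cost of absorbing a response with a different curve. The gain can be proportional to the size of the group. A group of $K$ responses can be dissolved by $\log_2K$ rounds of halving, each involving every response, or by $K-1$ removals of one response. A penalty must charge the same total along both routes.

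We turn this observation into matching lower and upper bounds for four classes of selection rules. The bounds are worst-case statements for the check loss, with exact or cross-fitted kernel ranks, under the conditions in Section S.1. One consequence is that the original criterion can fail at a fixed separation once $K\ge n^{2r/(2r+1)}$, however its penalty is tuned. An entropy penalty, which uses the same dynamic program, handles every polynomial $K$. With an unrestricted group number, no nonrandom penalty improves on its separation rate.

Related work explains the first of our four bounds. Unequal sizes can move the K-means optimum away from well-separated clusters (Kłopotek, 2017), and small groups can make information criteria inconsistent in panel models (Nishi, 2025). Two natural remedies are to constrain the sizes or to penalize them. Rujeerapaiboon et al. (2019) prove exact recovery at constant separation for size-constrained K-means with equal sizes. Entropy terms occur in classification likelihood and quantization (Symons, 1981; Chou et al., 1989; Kearns et al., 1997). To our knowledge, the limits of these remedies over all penalties and all group sizes have not been determined.

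Our proofs use one idea from mechanism design, namely ruling out a payment function by summing constraints around a cycle (Rochet, 1987). The contributions here are the extremal cycles of partitions, their realization by quantile models with uniform ranks, and the matching recovery guarantees.

Section 2 defines the model and the rules. Section 3 states the results, and Section 4 discusses their scope. Conditions and proofs appear in the Supplementary Material below.

## 2 Grouped Fits and Selection Rules

We keep the grouped loss of Wang, Ma and Wei (2026) and vary the way it is used to select a partition.

### 2.1 Conditional-Rank Model and Grouped Loss

We observe $n$ independent copies of $(Y_1,\ldots,Y_K,W)$. Here $W=(X,Z,T)$ contains a scalar predictor, adjustment covariates, and an index $T\in[0,1]$. Let $F_k(y\mid t)=P(Y_k\le y\mid T=t)$ and $R_k=F_k(Y_k\mid T)$. For a fixed $\tau\in(0,1)$, the conditional $\tau$-quantile of $R_k$ is

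$$q_k(W)=X\alpha_k(T)+Z^\top\xi_k .$$

The true partition $\mathcal G_0$ groups responses with equal curves $\alpha_k$. Let $\mathcal P(K,M,\Delta)$ contain the laws satisfying Conditions C1–C3 with at most $M$ groups, whose distinct curves are at least $\Delta$ apart in $L_2[0,1]$. The conditions require Hölder smoothness $r\ge1$ of the curves, a nondegenerate bounded design, regular rank densities, and smooth reference distributions. They do not restrict dependence among responses.

Let $\widehat R_{ik}$ be the exact or estimated ranks specified in Condition C4, and let $\mathcal S$ be a spline space of dimension $J$. With $\rho_\tau(u)=u\{\tau-1(u<0)\}$, define

$$L(A)=\min_{a\in\mathcal S,\ \{\xi_k'\}}\frac1n\sum_{i=1}^n\sum_{k\in A}\rho_\tau\{\widehat R_{ik}-X_ia(T_i)-Z_i^\top\xi_k'\},\qquad L(\mathcal G)=\sum_{A\in\mathcal G}L(A).$$

We write $\delta_*=n^{-r/(2r+1)}$ for the usual rate of estimating one curve. The quantities $K$, $M$, $\Delta$ and $J$ may depend on $n$, and $3\le M\le K$ throughout.

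### 2.2 Four Classes of Selection Rules

Each class has an associated factor $D_j$.

| Class | The selected partition minimizes | Factor |
|---|---|---|
| 1 | $L$ among partitions with the same number of groups | $D_1=K$ |
| 2 | $L(\mathcal G)+\sum_{A\in\mathcal G}\pi(A)$, with $\pi$ nonrandom | $D_2=\log_2K$ |
| 3 | $L(\mathcal G)+\pi(\mathcal G)$, with $\pi$ nonrandom | $D_3=\min(M,\log_2K)$ |
| 4 | $L$ among partitions with the same group sizes | $D_4=\log_2M$ |

In Classes 1 and 4, the group number or sizes may be chosen from the data in any way, or their true values may be supplied. Class 1 contains the criterion of Wang, Ma and Wei, which equals $L(\mathcal G)+a_nJ|\mathcal G|$ up to a constant. Class 4 contains every data-dependent penalty that depends on a partition only through its sizes.

In Classes 2 and 3, the real-valued penalty may depend on $n,K,M,\Delta,J$ and the response labels. The search may cover all partitions or those with at most $M$ groups. Class 2 penalties can be added directly to the stored subset losses in the original dynamic program.

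## 3 Separation Requirements for Exact Group Recovery

We first give the lower bounds, then rules that attain them, and finally the sharp constant for squared loss.

### 3.1 Lower Bounds

**Theorem 1 (Necessary separation).** *Under Conditions C1–C4, there are constants $c_0>0$ and $D_0$ with the following property. Fix $j\in\{1,2,3,4\}$ and suppose that*

$$D_j\ge D_0,\qquad \Delta^2\le c_0\min\{1,D_j\delta_*^2\}.$$

*Then every sequence of rules in Class $j$, with any spline dimension allowed by C4, satisfies*

$$\inf_{P\in\mathcal P(K,M,\Delta)}P(\widehat{\mathcal G}=\mathcal G_0)\to0 .$$

For an illustration of Class 4, divide 32 responses into four pools with true group sizes

$$(8),\qquad(4,4),\qquad(2,2,2,2),\qquad(1,1,1,1,1,1,1,1).$$

Halve every group in the first three pools and merge the last pool. The list of sizes is unchanged, but three pools gain from splitting and only one pays for merging. In general, order $\log M$ pools can gain. Sections S.4 and S.5 give the proof.

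**Remark 1 (Two sources of the splitting gain).** For $J\le n^{1/(2r+1)}$, the construction works with responses that are independent given $W$. Their rank densities vary roughly in $t$ and produce different spline approximations of one curve. The gain has the order $J^{-2r}$ that appears in the refinement bound of Wang, Ma and Wei. For larger $J$, this roughness is not needed, and any fixed positive Gaussian-copula correlation within blocks suffices. When $J\asymp n^{1/(2r+1)}$, either mechanism alone gives the theorem.

### 3.2 Rules Attaining the Bounds

For two partitions, define

$$N(\mathcal G,\mathcal H)=\sum_{A\in\mathcal G}\Big(|A|-\max_{A'\in\mathcal H}|A\cap A'|\Big).$$

This is one direction of the split–join distance of van Dongen (2000). We use the penalties

$$\pi_1(\mathcal G)=K|\mathcal G|,\qquad \pi_2(\mathcal G)=\sum_{A\in\mathcal G}|A|\log_2\frac K{|A|},\qquad \pi_3(\mathcal G)=\max\sum_{m=1}^MN(\mathcal H_{m-1},\mathcal H_m).$$

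The maximum is over chains from the one-group partition $\mathcal H_0$ to $\mathcal H_M=\mathcal G$, in which each partition refines or equals its predecessor.

**Theorem 2 (Sufficient separation).** *Assume C1–C4 and $J\asymp n^{1/(2r+1)}$. There are constants $C_1,C_2$ such that, with $\lambda=C_1\delta_*^2$ and $\Delta^2\ge C_2D_j\delta_*^2$, rule $j$ below recovers $\mathcal G_0$ with probability tending to one, uniformly over $\mathcal P(K,M,\Delta)$.*

1. *Minimize $L+\lambda\pi_1$.*
2. *Minimize $L+\lambda\pi_2$.*
3. *Minimize $L+\lambda\pi_3$ if $M\le\log_2K$, and $L+\lambda\pi_2$ otherwise.*
4. *Minimize $L$ over partitions with the true group sizes.*

The first rule is the original criterion with $a_n\asymp K/n$. The two theorems therefore determine how many responses that criterion can handle.

**Corollary 1 (Fixed separation).** *Assume C1–C4 and fix $0<\Delta\le\sqrt{c_0}$. The original criterion can be tuned for uniform consistency if $K=o(n^{2r/(2r+1)})$, and cannot be if $K\ge n^{2r/(2r+1)}$. The entropy rule in Theorem 2 is uniformly consistent for every polynomial $K$.*

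The factors $D_j$ disappear if we give up global minimization. Process the responses in order, and compare response $k$ with one representative $l$ of each existing group. Assign it to the first group for which

$$L(\{k,l\})-L(\{k\})-L(\{l\})\le\lambda,$$

and open a new group if there is none. This is a version of pairwise thresholding, as in Vogt and Linton (2017).

**Proposition 1 (Pairwise comparisons).** *Under the conditions and tuning of Theorem 2, this rule is uniformly consistent when $\Delta^2\ge C_2\delta_*^2$. With probability tending to one, it uses at most $K(M+1)$ subset fits.*

Section S.6 proves Theorem 2 and Proposition 1.

### 3.3 The Sharp Constant under Squared Loss

For squared loss, which is used when fitted coefficients are clustered by K-means, we can identify the constant. A *$\Delta$-configuration* consists of $K$ points in $\mathbb R^J$ and a partition $\mathcal G_0$, such that each group lies in a unit ball and the centers are at least $\Delta$ apart. Let $\mathrm{SS}(\mathcal G)$ be the within-group sum of squares.

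**Theorem 3 (Optimality of entropy).** *Fix $\eta\in(0,1)$, and let $K\to\infty$ with $J/\log K\to\infty$. The following hold for all large $K$.*

*(i) If $\Delta^2\ge(2+\eta)\log_2K$, then in every $\Delta$-configuration, $\mathcal G_0$ uniquely minimizes $\mathrm{SS}+(1+\eta/4)\pi_2$. Hence it also uniquely minimizes $\mathrm{SS}$ among partitions with the true sizes.*

*(ii) If $\Delta^2\le(2-\eta)\log_2K$, then for every penalty $\pi$ there are a $\Delta$-configuration and a partition $\mathcal G$ with the true sizes such that $\mathrm{SS}(\mathcal G)<\mathrm{SS}(\mathcal G_0)$ and $\pi(\mathcal G)\le\pi(\mathcal G_0)$.*

In particular, the constant-separation guarantee of Rujeerapaiboon et al. (2019) cannot extend to general known sizes. Section S.7 gives the proof.

## 4 Discussion

A faster exact search would not by itself extend the original criterion to large collections. An entropy penalty reduces the loss in squared separation from $K$ to $\log K$, which is the best possible among nonrandom additive penalties. Pairwise comparisons avoid this loss with polynomially many fits.

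The bounds are worst-case results over laws that may vary with $n$ and have very unequal groups. They do not conflict with consistency for fixed $K$. They do not cover data-dependent penalties that distinguish partitions with the same sizes, since every selection rule can be written in that form. We do not claim that $\delta_*$ is the smallest separation attainable by any method, or that the constant in Theorem 3 carries over to the check loss. The tuning in Theorem 2 uses $r$ and the model bounds.

# Supplementary Material

## S.1 Conditions and Notation

Fix $r\ge1$, the dimension $p\ge1$ of $Z$, and a constant $B\ge3+p$.

**C1 (Design).** We have $|X|\le1$, $\|Z\|\le B$, and the first coordinate of $Z$ is one. The density of $T$ on $[0,1]$ is $B$-Lipschitz with values in $[1/B,B]$. For all $a$ and $\xi$,

$$E\{Xa(T)+Z^\top\xi\}^2\ge(\|a\|_2^2+\|\xi\|^2)/B.$$

**C2 (Ranks and curves).** The conditional distribution function $G_k(v\mid W)$ of $R_k$ has a density $g_k$ on $[0,1]$ that is $B$-Lipschitz in $v$ with values in $[1/B,B]$. The Hölder norm $\|\alpha_k\|_{C^r}$ is at most $B$.

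**C3 (Reference distributions).** The first and second partial derivatives of $F_k$ on $\mathbb R\times[0,1]$ are continuous and bounded by $B$, and $\partial_yF_k\ge F_k(1-F_k)/B$.

**C4 (Dimensions and first stage).** We have $K\le n^B$. The nonrandom space $\mathcal S$ has fixed degree at least $r$ and quasi-uniform knots, with $J\to\infty$ and $J^2/n\to0$. The ranks are either exact or cross-fitted over a fixed number of equal folds, as $\widehat R_{ik}=\widehat F_k(Y_{ik}\mid T_i)$ with

$$\widehat F_k(y\mid t)=\sum_j\kappa_j(t)\,\mathcal K\Big(\frac{y-Y_{jk}}{b}\Big),\qquad \kappa_j(t)=\frac{K_T\{(T_j-t)/h\}}{\sum_{j'}K_T\{(T_{j'}-t)/h\}}.$$

The sums run over the other folds, with equal weights if the denominator vanishes. Both $K_T$ and $\mathcal K'$ are symmetric Lipschitz densities supported on $[-1,1]$, and $h\asymp b\asymp\varepsilon=(\log n/n)^{1/3}$. This is the first stage of Wang, Ma and Wei at their suggested bandwidths.

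Constants $c,C$ depend only on the fixed quantities above and may change between occurrences. Asymptotic statements are uniform over laws, responses and partitions. "With high probability" means with probability $1-o(1)$. Put $\delta^2=J/n+J^{-2r}$. Then

$$\delta\ge\delta_*,\qquad \sqrt J\,\delta\to0,\qquad \varepsilon^{3/2}=o(\delta).\tag{S.1}$$

We use three standard facts.

- **Splines** (Schumaker, 2007). We have $\inf_{a\in\mathcal S}\|a-\alpha\|_\infty\le C\|\alpha\|_{C^r}J^{-r}$, and $\|a\|_\infty\le C\sqrt J\|a\|_2$ on $\mathcal S$.
- **Symmetrization and contraction** (Ledoux and Talagrand, 1991). Let $\varphi(O,\cdot)$ be 1-Lipschitz and vanish at zero, where $O$ is an observation. Let $f$ range over functions of $L_2(P)$ norm at most $u$ in an $m$-dimensional space. Then $S=\sup_f|(\mathbb P_n-P)\varphi\{O,f(O)\}|$ satisfies $ES\le4u\sqrt{m/n}$.
- **Concentration** (Bousquet, 2002). If also $|f|\le U$, then $S\le2ES+C(u\sqrt{t/n}+Ut/n)$ with probability at least $1-e^{-t}$.

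Let $\mathcal F_k=\{X(a-\alpha_k)(T)+Z^\top\xi:a\in\mathcal S,\ \xi\in\mathbb R^p\}$, whose span has dimension at most $J+p+1$. Write $\|f\|$ for the $L_2(P)$ norm and $d(f)^2=E\min(f^2,|f|)$. The spline bounds, C1, and $\|f\|^2\le(1\vee\|f\|_\infty)d(f)^2$ give, on $\mathcal F_k$,

$$\|f\|_\infty\le C\sqrt J(\|f\|+\delta),\qquad \|f\|\le\delta+d(f)+C\sqrt J\,d(f)^2.\tag{S.2}$$

Define the excess loss

$$\Lambda_k(f)=\frac1n\sum_i\big[\rho_\tau\{\widehat R_{ik}-q_k(W_i)-f(W_i)\}-\rho_\tau\{\widehat R_{ik}-q_k(W_i)\}\big].$$

The subtracted terms cancel in all comparisons of partitions, so we compute $L$ from these excess losses. With exact ranks, C2 shows that the mean of $\Lambda_k(f)$ is

$$\bar\Lambda_k(f)=E\int_0^{f(W)}\{G_k(q_k+u\mid W)-\tau\}\,du\asymp d(f)^2.\tag{S.3}$$

## S.2 The Effect of Rank Estimation

Fix a fold and condition on its training data. Let $\widehat G_k$ be the conditional distribution function of the estimated rank of a new observation. Rank estimation adds to (S.3) the term

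$$\mathcal E_k(f)=E\int_0^{f(W)}(\widehat G_k-G_k)(q_k+u\mid W)\,du.$$

For exact ranks, this term is zero.

**Lemma 1.** *With high probability over the training data, for all $k$ and $f\in\mathcal F_k$, we have $\sup|\widehat F_k-F_k|\le C\varepsilon$ and*

$$|\mathcal E_k(f)|\le C\delta\|f\|+C\varepsilon^{1/2}d(f)^2.$$

*If $q_k=\tau+X\alpha_k(T)$ and $E\{g_k(q_k\mid W)f\mid T\}$ is constant, then $\delta$ may be replaced by $\varepsilon^{3/2}+\varepsilon\|\alpha_k\|_\infty^{1/2}$.*

*Proof.* We omit $k$. Note that $\log n/(nh)\asymp\varepsilon^2$. Bernstein's inequality on a polynomial grid in $t$, extended by the Lipschitz property of $K_T$, gives

$$0\le\kappa_j(t)\le C(nh)^{-1}1(|T_j-t|\le h).$$

It also shows that $\mu(t)=\sum_j\kappa_j(t)(T_j-t)$ is $O(\varepsilon^2)$ on $[h,1-h]$, by symmetry of $K_T$ and C1. Since $|\mu|\le h$ everywhere, $\|\mu\|_2\le C\varepsilon^{3/2}$. Taylor expansion under C3 yields

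$$\widehat F-F=U(y,t)+\partial_tF(y\mid t)\mu(t)+O(\varepsilon^2),\tag{S.4}$$

where $U$ is $\widehat F$ minus its mean given the training indices $T_j$.

Given these indices, $U$ is a sum of independent centered terms bounded by $C/(nh)$. Its variance is at most $C/(nh)$, and its increment between $y$ and $y'$ has variance at most $C|y-y'|/(nh)$. Bernstein's inequality gives

$$|U|\le C\varepsilon,\qquad |U(y,t)-U(y',t)|\le C(\varepsilon|y-y'|^{1/2}+\varepsilon^2).$$

For uniformity, take a union bound over responses, a polynomial grid in $t$, and the $i/n$ quantiles of the conditional mean of $\widehat F$. Monotonicity in $y$ and the Lipschitz weights fill in the grid.

Put $e(v,t)=\widehat F\{F^{-1}(v\mid t)\mid t\}-v$, so that $\widehat R=R+e(R,T)$ and $|e|\le C\varepsilon$. By C2, $q$ is bounded away from 0 and 1. By C3, $F^{-1}$ is Lipschitz near $q$. Hence

$$|e(v,T)-e(q,T)|\le C(\varepsilon|v-q|^{1/2}+\varepsilon^2)\quad\text{for all }v\in(0,1),\tag{S.5}$$

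where the bound on $|e|$ covers $v$ far from $q$.

The events $\{R+e(R,T)\le q+u\}$ and $\{R+e(q,T)\le q+u\}$ can differ only if $|R-q-u|\le C\varepsilon$. Thus (S.5) and C2 give

$$(\widehat G-G)(q+u\mid W)=-g(q\mid W)e(q,T)+O\{\varepsilon(\min(|u|,1)+\varepsilon)^{1/2}\}.$$

The remainder is $O\{\varepsilon^{3/2}+\varepsilon^{1/2}\min(|u|,1)\}$. Integrating,

$$\mathcal E(f)=-E\{g(q\mid W)e(q,T)f\}+O\{\varepsilon^{3/2}\|f\|+\varepsilon^{1/2}d(f)^2\}.\tag{S.6}$$

The last two terms of (S.4) contribute $O(\varepsilon^{3/2}\|f\|)$ to this expectation. The term $U$ contributes a sum of conditionally independent centered variables bounded by $CE\{\kappa_j(T)|f|\}$, and

$$\sum_j(E\kappa_j|f|)^2\le\sum_j(E\kappa_j)(E\kappa_jf^2)\le C\|f\|^2/n.$$

Apply Hoeffding's inequality on a $1/2$-net of the unit ball in the span of $\mathcal F_k$. This contribution is then at most $C\{(J+\log n)/n\}^{1/2}\|f\|\le C\delta\|f\|$ for all $k$ and $f$.

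For the last assertion, replace $e(q,T)$ in (S.6) by $e(\tau,T)$, using (S.5). The resulting expectation is at most $C\|f\|\,|Ee(\tau,T)|$ in absolute value. The same Hoeffding bound, now without a net, gives $|Ee(\tau,T)|\le C\varepsilon^{3/2}$. ∎

## S.3 Comparisons of Pooled and Split Losses

**Lemma 2.** *With high probability, the following hold for all disjoint nonempty sets $A_1,\ldots,A_m$, each contained in a true group. Put*

$$\Gamma=L\Big(\bigcup_jA_j\Big)-\sum_jL(A_j)\ge0,\qquad x=\sum_j|A_j|-\max_j|A_j|.$$

*(i) If their curves are within $L_2$ distance $\Delta'$ of each other, then $\Gamma\le C(\Delta'^2+\delta^2)x$.*

*(ii) If their curves are pairwise at least $\Delta\ge C\delta$ apart, then $\Gamma\ge c\Delta^2x$.*

*(iii) The fit of $A_1$ satisfies $\|\widehat a-\alpha_k\|_2+\|\widehat\xi_k-\xi_k\|\le C\delta$ for every $k\in A_1$.*

*Proof.* Work in one fold, conditionally on its training data. Apply contraction and concentration to $\{f\in\mathcal F_k:\|f\|\le u\}$, with $u\ge\delta$, envelope $C\sqrt J\,u$, and $t=C\log n$. The centered excess loss is at most $C\delta u$ in absolute value.

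A union bound over responses, folds and dyadic radii up to $2n$ gives the bound $C\delta(\|f\|+\delta)$ for $\|f\|\le n$. It extends to larger $f$ by rescaling about a bounded element of $\mathcal F_k$, because each summand is within 2 of the positively homogeneous function $\rho_\tau(-f)$.

Lemma 1, (S.1) and (S.2) now give $|\Lambda_k-\bar\Lambda_k|\le C\delta^2+C\delta\,d(f)+o(1)d(f)^2$. By (S.3),

$$c\,d(f)^2-C\delta^2\le\Lambda_k(f)\le C\{d(f)^2+\delta^2\}.\tag{S.7}$$

Let $\ell_k(a)=\min_\xi\Lambda_k\{X(a-\alpha_k)+Z^\top\xi\}$ and $d(a,a')=\inf_\xi d\{X(a-a')+Z^\top\xi\}$. Then

$$c\,d(a,\alpha_k)^2-C\delta^2\le\ell_k(a)\le C\{d(a,\alpha_k)^2+\delta^2\}.\tag{S.8}$$

Since $\min(|u|,|u|^{1/2})$ is subadditive, $d(a,a')$ satisfies the triangle inequality. It is at most $C\|a-a'\|_2$. For two true curves, boundedness and C1 give

$$d(\alpha_k,\alpha_l)^2\ge c\inf_\xi\frac{\|\alpha_k-\alpha_l\|_2^2+\|\xi\|^2}{1+\|\xi\|}\ge c\|\alpha_k-\alpha_l\|_2^2.$$

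Evaluating (S.8) at a spline approximant shows that $|L(A_j)|\le C\delta^2|A_j|$. The fitted curve of $A_j$ is therefore within $d$-distance $C\delta$ of its true curve. Each response then has fitted excess loss at most $C\delta^2$, so (S.7), (S.2) and C1 prove (iii).

For (i), use the fitted curve of a largest $A_j$ for the whole union and apply (S.8) to the other responses.

For (ii), the pooled curve is at $d$-distance at least $c\Delta$ from all but at most one of the true curves. By (S.8), refitting each such $A_j$ gains at least $c\Delta^2|A_j|$. Refitting the remaining set cannot increase the loss. ∎

## S.4 Laws with a Large Gain from Splitting

A *move* $\mathcal G\to\mathcal G'$ halves some groups of even size and merges a collection of other groups into one. Either part may be absent. Put $s=N(\mathcal G,\mathcal G')$ and $x=N(\mathcal G',\mathcal G)$. Thus $2s$ is the total size of the halved groups, and $x$ counts the merged responses outside a largest merged group.

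**Lemma 3.** *Consider a move with $|\mathcal G|\le M$. Suppose that either (a) $\Delta\le\delta_*\log n$, or (b) $\Delta\le c$ and $\mathcal G$ has three groups, exactly one of which is halved. Some law in $\mathcal P(K,M,\Delta)$ has true partition $\mathcal G$ and satisfies, with high probability,*

$$L(\mathcal G')-L(\mathcal G)\le C_3(\Delta^2+\delta^2)x-c_3\delta^2s.$$

*Proof.* **Curves.** Fix a nonzero smooth function $\phi$ supported inside $(0,1)$. On each knot interval $I$ with left endpoint $t_I$, put $\gamma(t)=c|I|^r\phi\{(t-t_I)/|I|\}$. For small $c$, we have $\|\gamma\|_{C^r}\le1$. Since $\phi$ is not a polynomial, the $L_1$ distance from $\gamma$ to $\mathcal S$ is at least $cJ^{-r}$.

Give group $m$ the curve $\gamma+\beta_m$. In case (b), take the constants $\beta_m=0,\Delta,-\Delta$, with zero for the halved group. In case (a), use $m_0\asymp\log n$ disjoint smooth bumps of width $1/m_0$ and height $C\Delta$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives $2^{m_0/8}\ge K$ binary vectors at Hamming distance at least $m_0/8$. The corresponding sums of bumps are $\Delta$-separated and have Hölder norm $O\{\Delta(\log n)^r\}=o(1)$.

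In both cases, distinct curves are between $\Delta$ and $C\Delta$ apart. Let $\Pi$ be the $L_2[0,1]$ projection on $\mathcal S$. For a halved group, $\beta_m$ is within $o(J^{-r})$ of $\mathcal S$, so its curve $\alpha$ satisfies

$$\|\alpha\|_\infty\le C\delta\log n,\qquad\|\alpha-\Pi\alpha\|_1\ge cJ^{-r}.\tag{S.9}$$

**Distributions.** Let $T$ be uniform on $[0,1]$. Let $X$ and the nonconstant coordinates of $Z$ be uniform on $[-1,1]$, with all these variables independent. Fix a smooth cutoff $\chi$ supported inside $(0,1)$ and equal to one near $\tau$. For functions $\omega_k$ chosen below, put $b_k=1+\omega_k(T)(X^2-1/3)$ and

$$G_k(v\mid W)=v+\chi(v)\{(b_k-1)(v-\tau)-b_kX\alpha_k(T)\}.$$

If $\|\omega_k\|_\infty$ and $\|\alpha_k\|_\infty$ are at most a small constant $\eta_0$, this is a distribution function satisfying C2. Near $\tau$ it equals $\tau+b_k\{v-\tau-X\alpha_k(T)\}$, so $q_k=\tau+X\alpha_k(T)$. Its mean given $T$ is $v$. Thus $Y_k=\operatorname{logit}R_k$ has a logistic reference distribution and conditional rank exactly $R_k$. Conditions C1 and C3 hold.

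Set $R_k=G_k^{-1}(V_k\mid W)$, where the $V_k$ are uniform and jointly independent of $W$. Within each half of a halved group, give them an equicorrelated Gaussian copula with a fixed correlation $\varrho\in(0,1)$. Different halves, and all remaining $V_k$, are independent. Write $\psi_{ik}=\tau-1(V_{ik}<\tau)$.

**Quadratic approximation.** Fix a halved group $A=A_1\cup A_2$ with curve $\alpha$, and a large constant $C_0$. For $k\in A$, consider $f=X(a-\alpha)+Z^\top\xi$ with $\|a-\alpha\|_2\le C_0\delta$ and $\|\xi\|\le C_0\delta$.

By (S.2), $\|f\|_\infty\le\theta$ for some $\theta\to0$. Hence $\bar\Lambda_k(f)=Eb_kf^2/2$ exactly. Also $E(b_kf\mid T)=\xi_1$, the first coordinate of $\xi$. The last part of Lemma 1 and (S.9) therefore give $\mathcal E_k(f)=o(\delta^2)$.

The function

$$u\mapsto\rho_\tau(\widehat R_k-q_k-u)-\rho_\tau(\widehat R_k-q_k)+\psi_ku$$

is 1-Lipschitz and zero at zero. On the event of Lemma 1, it vanishes on $[-\theta,\theta]$ unless $I_k=1(|R_k-q_k|\le\theta+C\varepsilon)$ equals one. We may therefore apply contraction, fold by fold, to the functions $I_kf$. Their norms are $O\{(\theta+\varepsilon)^{1/2}\delta\}=o(\delta)$. It follows that

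$$\sup_f\Big|\Lambda_k(f)-\tfrac12Eb_kf^2+\frac1n\sum_i\psi_{ik}f(W_i)\Big|$$

has expectation $o(\delta^2)$ on that event. By Markov's inequality, its average over $k\in A$ is $o_p(\delta^2)$.

Let $\omega_k$ equal a common function $\omega^{(j)}$ on $A_j$, and put $w_j=1/3+(4/45)\omega^{(j)}\ge1/4$. Let $\bar\psi_{ij}$ be the average of $\psi_{ik}$ over $A_j$. Define $\zeta_j\in\mathcal S$ and $Q_j$ on $\mathcal S$ by

$$\langle\zeta_j,a\rangle=\frac1n\sum_i\bar\psi_{ij}X_ia(T_i),\qquad Q_j(a)=\frac12\int w_j(a-\alpha)^2-\langle\zeta_j,a\rangle.$$

Since $E\|\zeta_j\|_2^2\le J/n$, the minimizer $a_j$ of $Q_j$ is within $O_p(\delta)$ of $\alpha$. By Lemma 2(iii), the actual fits lie in the region considered above.

Symmetry of $X$ separates the quadratic approximation into a term in $a$ and terms in the response-specific $\xi$. The latter cancel between the pooled and split fits. As $C_0$ is arbitrary, strong convexity gives

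$$\begin{aligned}\frac{L(A)-L(A_1)-L(A_2)}{|A|/2}&\ge\min(Q_1+Q_2)-\min Q_1-\min Q_2-o_p(\delta^2)\\&\ge\frac{\|a_1-a_2\|_2^2}{16}-o_p(\delta^2).\end{aligned}\tag{S.10}$$

We now arrange that $\|a_1-a_2\|_2\ge c\delta$ with high probability.

**The case $J^{-2r}\ge J/n$.** Take $\omega^{(1)}=\eta_0\operatorname{sign}(\alpha-\Pi\alpha)$ and $\omega^{(2)}=0$. Then $a_2=\Pi\alpha+3\zeta_2$. Since $1\in\mathcal S$, we have $\int w_1(a_1-\alpha)=\langle\zeta_1,1\rangle$ and $\int(\alpha-\Pi\alpha)=0$. Hence

$$\int w_1(a_1-a_2)=\frac{4\eta_0}{45}\|\alpha-\Pi\alpha\|_1+\langle\zeta_1,1\rangle-3\langle\zeta_2,\Pi w_1\rangle.$$

The last two terms are $O_p(n^{-1/2})=o_p(\delta)$, and (S.9) gives the claim. This argument also permits $\varrho=0$.

**The case $J/n>J^{-2r}$.** Take $\omega^{(1)}=\omega^{(2)}=0$. In an orthonormal basis $\mathbf b$ of $\mathcal S$, the coefficient vector of $(a_1-a_2)/3$ is the average of

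$$\mathbf v_i=(\bar\psi_{i1}-\bar\psi_{i2})X_i\mathbf b(T_i).$$

These vectors are independent and centered, with $\|\mathbf v_i\|^2\le CJ$ and covariance $\sigma^2I_J$. Scores within a half have a fixed positive covariance, so $\sigma^2\ge c$ whatever the size of $A$. The squared norm of the average has mean $\sigma^2J/n$ and variance $O(J/n^2+J^2/n^3)$. Chebyshev's inequality gives the claim.

Each argument needs its defining inequality only up to a constant, which justifies Remark 1.

**Conclusion.** Take $\omega_k=0$ outside the halved groups. By (S.10), each halved group gains at least $c\delta^2|A|$ with probability $1-o(1)$, uniformly over groups. By Markov's inequality, with high probability the groups that do so contain at least half of the $2s$ responses. The other gains are nonnegative. Lemma 2(i) bounds the cost of the merge. ∎

## S.5 Proof of Theorem 1

The model class shrinks as $\Delta$ increases. Writing $D=D_j$, we may therefore take $\Delta^2=c_0\min(1,D\delta_*^2)$. Choose $c_0$ small and $D_0\ge8$ large enough that $C_3(c_0D+1)\le c_3D/16$ for $D\ge D_0$. Lemma 3(b) applies to the Class 1 move below, and Lemma 3(a) applies to all the others. Each move thus has a law under which its starting partition is true and, with high probability,

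$$L(\mathcal G')-L(\mathcal G)\le c_3\delta^2(Dx/16-s).\tag{S.11}$$

**Class 1.** Take a singleton, a group of size one or two, and a remaining group of even size. Halve the last and merge the first two. The group number is unchanged, $x=1$, and $s\ge(K-3)/2$. The right side of (S.11) is negative, so the true partition cannot be selected.

**Class 4.** Put $\nu=\lfloor D/2\rfloor$, so that $(\nu+1)2^\nu<4^\nu\le M$. Form pools $0,\ldots,\nu$, each with $2^\nu$ responses, and divide pool $m$ into $2^m$ equal groups. Put the remaining responses in one further group. Halve every group in pools $0,\ldots,\nu-1$, and merge pool $\nu$. The list of sizes is unchanged, while $s=\nu2^{\nu-1}$ and $x<2^\nu$. The right side of (S.11) is again negative.

**Class 3.** Put $\nu=\lfloor D\rfloor-3\ge D/2$. Start with the group $\{1,\ldots,2^\nu\}$ and its complement. For $i=1,\ldots,2^\nu$ in turn, make the following moves.

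1. Repeatedly halve the interval containing $i$ into two intervals, until $\{i\}$ is a group.
2. If $i>1$, merge $\{i\}$ with $\{1,\ldots,i-1\}$.

This sequence returns to its starting partition. At any time, the groups are the complement, the initial segment, the interval containing $i$, and at most one waiting interval of each size $1,2,\ldots,2^{\nu-1}$. There are thus at most $\nu+3\le M$ groups.

Every dyadic interval of size at least two is halved exactly once. Around the cycle,

$$\sum s=\nu2^{\nu-1},\qquad\sum x=2^\nu-1,\qquad\sum\{\pi(\mathcal G')-\pi(\mathcal G)\}=0.$$

Some move therefore satisfies

$$\pi(\mathcal G')-\pi(\mathcal G)+c_3\delta^2(Dx/16-s)<0.$$

This move is nonrandom. Under its law, $\mathcal G'$ has a smaller criterion than the true partition with high probability.

**Class 2.** Use the same cycle with $\nu=\lfloor\log_2K\rfloor-3$, and select a move as above. Combine all groups not involved in this move into one. This changes neither $s$, nor $x$, nor the increment of an additive penalty. Both partitions now have at most three groups, so (S.11) applies for every $M\ge3$. ∎

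## S.6 Proofs of Theorem 2 and Proposition 1

Here $\delta\asymp\delta_*$. Work on the event of Lemma 2. Applying parts (i) and (ii) to two singletons proves Proposition 1.

For Theorem 2, let $\mathcal G\ne\mathcal G_0$, and let $\mathcal H$ be their coarsest common refinement. Put $s=N(\mathcal G_0,\mathcal G)$ and $x=N(\mathcal G,\mathcal G_0)$, so that $s+x>0$. Comparing both partitions with $\mathcal H$ in Lemma 2 gives

$$L(\mathcal G)-L(\mathcal G_0)\ge c\Delta^2x-C\delta_*^2s.\tag{S.12}$$

For the first three rules, it suffices to prove

$$\pi(\mathcal H)-\pi(\mathcal G_0)\ge s,\qquad\pi(\mathcal H)-\pi(\mathcal G)\le2D_jx.\tag{S.13}$$

The criterion difference is then at least $(c\Delta^2-2\lambda D_j)x+(\lambda-C\delta_*^2)s$. This is positive if we choose first $C_1$ and then $C_2$ large enough.

**The penalty $\pi_1$.** If $s>0$, then $|\mathcal H|>|\mathcal G_0|$, and $s\le K$. Also $|\mathcal H|-|\mathcal G|\le x$. These facts give (S.13).

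**The penalty $\pi_2$.** Split a group of size $m$ into sizes $m_1\ge m_2\ge\cdots$. The penalty increases by $\sum_im_i\log_2(m/m_i)$. This is at least $m-m_1$, because $m_i\le m/2$ for $i\ge2$. It is at most $(m-m_1)\log_2(eK)$, because $m_1\log(m/m_1)\le m-m_1$. Summing over groups proves (S.13).

**The penalty $\pi_3$.** A chain ending at $\mathcal G_0$ has at most $M-1$ strict refinements. In an optimal chain, delete a trivial step and append $\mathcal H$. This proves the first inequality.

For the second, choose a largest piece of $\mathcal H$ in each group of $\mathcal G$. Let the map $\sigma$ fix these pieces pointwise and send each other response to a member of the chosen piece in its group. It moves $x$ responses. Taking preimages under $\sigma$ turns an optimal chain for $\mathcal H$ into a chain for $\mathcal G$.

Each term $N(\mathcal H_{m-1},\mathcal H_m)$ equals $K$ minus the sum of the row maxima in a table of intersection counts. Taking preimages relocates at most $x$ counts, so the term falls by at most $x$. Hence $\pi_3(\mathcal G)\ge\pi_3(\mathcal H)-Mx$.

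**Known sizes.** Suppose that $\mathcal G$ has the true sizes. Let $n_{ij}$ be the intersection counts, with rows indexed by true groups, and put $s_i=n_{i+}-\max_jn_{ij}$. For $u>0$, write $\phi_u(z)=\min(z,u)$. The row and column totals agree as multisets, so

$$\sum_i\Big\{\sum_j\phi_u(n_{ij})-\phi_u(n_{i+})\Big\}=\sum_j\Big\{\sum_i\phi_u(n_{ij})-\phi_u(n_{+j})\Big\}\le x.$$

Every row on the left contributes a nonnegative amount. If $s_i\ge2u$, then $\sum_j\phi_u(n_{ij})\ge2u$, whether or not the largest entry reaches $u$. Such a row contributes at least $u$.

The $m$th largest $s_i$ is therefore at most $2x/m$, and

$$s\le2(1+\log M)x.$$

In particular $x>0$, and the right side of (S.12) is positive. ∎

## S.7 Proof of Theorem 3

**(i)** Consider a group $A$ divided into pieces with proportions $p_1\ge p_2\ge\cdots$ and means $\mu_i$. Splitting reduces $\mathrm{SS}$ by $|A|V$ and increases $\pi_2$ by $|A|H$, where

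$$V=\frac12\sum_{i,j}p_ip_j\|\mu_i-\mu_j\|^2,\qquad H=\sum_ip_i\log_2(1/p_i).$$

First let $A$ be a true group, with its center at the origin. If $p_1\le1/2$, then $V\le1\le H$. Otherwise,

$$V\le\sum_ip_i\|\mu_i-(2p_1-1)\mu_1\|^2\le p_1(2-2p_1)^2+(1-p_1)(2p_1)^2=4p_1(1-p_1)\le H.$$

The last step uses the standard lower bound $4p(1-p)$ for binary entropy in bits. Every proper refinement of $\mathcal G_0$ thus has a strictly larger criterion.

Next suppose that the pieces lie in distinct true groups. Their means are at least $\Delta-2$ apart. Together with convexity of $-\log_2p$ on $[1/K,1]$, this gives

$$V\ge\frac{(\Delta-2)^2}{2}\sum_ip_i(1-p_i),\qquad H\le\frac{K\log_2K}{K-1}\sum_ip_i(1-p_i).$$

For large $K$, we obtain $V>(1+\eta/4)H$ whenever there are at least two pieces. Any partition that mixes true groups is therefore strictly improved by its common refinement with $\mathcal G_0$. This proves (i).

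**(ii)** Let $\nu$ be the largest integer with $(\nu+1)2^\nu\le K$, so that $\nu\sim\log_2K$. Use the group sizes of the Class 4 construction in Section S.5. Among partitions with these sizes, let $\mathcal G_0$ maximize $\pi$. Let $\mathcal G$ result from the move in that construction. It has the same sizes, so $\pi(\mathcal G)\le\pi(\mathcal G_0)$.

Hoeffding's inequality for random sign vectors gives $K$ unit vectors in $\mathbb R^J$ with pairwise inner products $O\{(\log K/J)^{1/2}\}=o(1)$. After scaling, they provide centers whose distances lie between $\Delta$ and $(1+o(1))\Delta$.

Place the two halves of each halved group at opposite points of the unit sphere around its center. Place all other points at their centers. Halving gains exactly $\nu2^\nu$. Merging the last pool costs at most

$$(1+o(1))\,2^\nu\Delta^2/2\le\{1-\eta/2+o(1)\}\,\nu2^\nu.$$

Thus $\mathrm{SS}(\mathcal G)<\mathrm{SS}(\mathcal G_0)$ for large $K$. ∎
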